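# Matching bounds for the many-user fading MAC at small error probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the many-user quasi-static Rayleigh fading MAC without channel state information, $\mu n$ users send $k$ bits each over $n$ channel uses with per-user error $\epsilon$. Kowshik (2022) gave an achievability bound based on spatial coupling and scalar AMP. It is nearly independent of $\mu$ at small densities, and we determine how far it can be improved there. Fix $\mu\in(0,1)$ and $\beta>\mu/(1-\mu)$. As $k\to\infty$, uniformly over $\epsilon\le 2^{-\beta k}$, the minimum energy per user over all codes is
$$\frac{k\ln 2+\gamma_{\rm e}+O(1/k)}{(1-\mu)\,\epsilon},$$
where $\gamma_{\rm e}$ is Euler's constant. The main step is a converse for arbitrary codebooks at every blocklength. For $k=100$, $\epsilon=10^{-3}$ and $\mu\le0.1$, we also give explicit upper and lower bounds that are within $0.18$ dB of each other. The upper one improves the earlier bound by at least $0.64$ dB.

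## I. Introduction

Machine-type networks must carry short packets from very many devices at low energy. Polyanskiy [1] modelled this by a multiple access channel (MAC) with a fixed payload, a per-user probability of error (PUPE), and a number of users proportional to the blocklength. For the Gaussian channel, the bounds of [1], [2] show that the required energy-per-bit hardly moves while the user density $\mu$ is small. In a plot of density against energy, this is the *vertical regime*.

Kowshik and Polyanskiy [3] found the same behavior for quasi-static Rayleigh fading (QSF) without channel state information. Hsieh, Rush and Venkataramanan [4] brought spatial coupling and approximate message passing (AMP) to the Gaussian problem. Kowshik [5] combined their codebooks with a scalar denoiser and obtained improved bounds at 100 bits for both channels. The Gaussian bound of [5] has since been improved in [6]. We know of no improvement of its QSF bound.

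Less is known about converses. Those in [3] that apply to all codes rest on Fano's inequality and on a single-user reduction, and a further one is restricted to i.i.d. codebooks. They leave open how much energy interference must cost in the vertical regime.

There is a natural candidate. A receiver that knows the interfering codewords but not their gains can project them out. For random signatures this leaves a fraction $1-\mu$ of the energy [7], [8]. Distribution-free bounds of a similar form are known for identically distributed vectors, after whitening [9], [10]. But users may have different codebooks, and users with orthogonal signals lose nothing in the projection. A converse must show that any structure which avoids this loss costs at least as much in distinguishing the messages.

*Main contribution.* We prove such a converse. Put $M=2^k$.

1. For fixed $\mu\in(0,1)$, large $k$ and $\epsilon\le(\ln M)^{-4}$, every code of any blocklength with PUPE at most $\epsilon$ needs energy at least $(\ln M+\gamma_{\rm e}-O(1/k))/((1-\mu)\epsilon)$ (Theorem IV.4).
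2. This is tight up to the $O(1/k)$ term when $\epsilon\le M^{-\beta}$ for a fixed $\beta>\mu/(1-\mu)$ (Theorem IV.5). The codebooks and AMP iteration of [5] attain it once the final thresholding is replaced by a choice of the largest entry in each section. The bound of [5] itself is too large by a factor of at least $1+\beta-o(1)$.
3. The constants in these results are not explicit. We therefore also prove an explicit converse for every $k\ge5$, with the factor $1+\mu$ in place of $1/(1-\mu)$ (Theorem IV.3). It gives the numerical lower bound at $k=100$.

The achievability part uses the state evolution result of [5]. The converses do not use it. We do not treat the Gaussian MAC.

Section II describes the model and Section III proves single-user bounds. The main results are in Section IV, and Section V evaluates them.

*Notation.* We write $[M]=\{1,\dots,M\}$, $L=\ln M$, $L'=L+\gamma_{\rm e}$ and $h_M=\sum_{j=1}^{M-1}1/j=L'+O(1/M)$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, ${}^*$ the conjugate transpose and $\preceq$ the semidefinite order. Also $y_+=\max(y,0)$. The variables $T,T_1,T_2,\dots$ are exponential with mean one. Information is in nats.

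## II. System model

There are $K$ users with independent uniform messages $W_u\in[M]$. The receiver observes
$$Y=\sqrt E\sum_{u=1}^K H_u\,x_u(W_u)+Z\in\mathbb C^n,\qquad \|x_u(w)\|\le1. \tag{1}$$
The gains $H_u\sim\mathcal{CN}(0,1)$ and the noise $Z\sim\mathcal{CN}(0,I_n)$ are independent, and nobody knows their realizations. Thus $E$ bounds the energy of each codeword, and the energy-per-bit is $\mathcal E=E/k$. The PUPE is
$$P_e=\frac1K\sum_uP_{e,u},\qquad P_{e,u}=\mathbb P[\hat W_u\ne W_u].$$
Randomness in the encoders or decoder can be fixed without increasing $P_e$, so we take them to be deterministic. We abbreviate $x_u=x_u(W_u)$ and put $\Sigma_u=\mathbb E[x_ux_u^*]$.

### A. Reduction to one user

For $\eta\ge1/E$ let
$$R_u=\Big(I+\eta^{-1}\sum_{i\ne u}x_ix_i^*\Big)^{-1},\qquad s(w)=R_u^{1/2}x_u(w). \tag{2}$$
Reveal the other messages $W_{-u}$ to the decoder of user $u$. Interference plus noise is then Gaussian with covariance $I+E\sum_{i\ne u}x_ix_i^*\succeq R_u^{-1}$. Lowering this covariance to $R_u^{-1}$ can only help. After whitening, $P_{e,u}$ is at least the average over $W_{-u}$ of the minimum error probability $p_e$ in the channel
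$$Y'=\sqrt E\,H\,s(W)+Z. \tag{3}$$

### B. Many-user limit

**Definition.** Let $\mathcal E_n$ be the infimum of $E/k$ over codes of length $n$ with $K=\lceil\mu n\rceil$ and $P_e\le\epsilon$. The minimum energy-per-bit is $\mathcal E^*=\limsup_{n\to\infty}\mathcal E_n$.

## III. Single-user bounds

### A. A likelihood ratio

As in the meta-converse [11], we compare the output of (3) with an auxiliary law.

**Lemma III.1.** Let $0\preceq B\prec I$, $P=\mathcal{CN}(0,I+Ess^*)$, $Q=\mathcal{CN}(0,(I-B)^{-1})$ and $g=E\,s^*(I-B)s$. Under $P$ there are independent variables $T,\Xi$ with
$$\ln\frac{dP}{dQ}\le gT-\ln(1+g)+\Xi,\qquad \Xi\le-\ln\det(I-B).$$
If $\|B\|_F\le1-\alpha$ with $\alpha>0$, then $\mathbb E\,\Xi_+\le2+1/\alpha$.

*Proof.* Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $-B+E(I-B)^{1/2}ss^*(I-B)^{1/2}$. Diagonalizing the quadratic form gives, with independent $T_i$,
$$\ln\frac{dP}{dQ}=\sum_i\nu_iT_i-\ln\det(I-B)-\ln(1+E\|s\|^2).$$
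Weyl's inequalities give $g-1\le\nu_1\le g$, $\nu_i\le0$ for $i\ge2$, and $\sum_{i\ge2}\nu_i^2\le\|B\|_F^2$. Take $T=T_1$ and $\Xi=\sum_{i\ge2}\nu_iT_i-\ln\det(I-B)$. Since $g\le E\|s\|^2$, the first two claims follow.

Next, $\sum_i\nu_i=g-\operatorname{tr}B$. Using $-\ln(1-b)-b\le b^2/(1-b)$ we get
$$\mathbb E\,\Xi\le1-\operatorname{tr}B-\ln\det(I-B)\le1+1/\alpha.$$
The variance of $\Xi$ is at most one, which gives the last claim. ∎

### B. Two bounds on the error

The first bound below has the exact second-order term. The second loses a constant, but it discounts energy placed in directions that many codewords share.

**Lemma III.2.** Consider (3) with $\|s(w)\|\le1$, and write $s=s(W)$. Let $L$ exceed an absolute constant, $\eta=L^{-2}$ and $E\ge L^5$.

(a) Put $\lambda=1/(\eta+\|s\|^2)$ and $\bar\lambda=\mathbb E\lambda$. For an absolute constant $C$,
$$E\,p_e\ge L'\bar\lambda-\mathbb E[\lambda\ln(\lambda/\bar\lambda)]-C\bar\lambda/L.$$

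(b) Let $J$ be a function of $W$ with values in $[N]$, and let $B_j\succeq0$ satisfy $\|B_j\|_F\le1-\alpha<1$. Put $\tilde\lambda=1/(\eta+s^*(I-B_J)s)$. Then
$$E\,p_e\ge\mathbb E\big[\tilde\lambda\,(L-\ln\tilde\lambda-3-1/\alpha)\big]-N.$$

*Proof.* Both $\lambda$ and $\tilde\lambda$ lie in $[1/2,L^2]$. Appending coordinates to the codewords cannot increase $p_e$, because the decoder may ignore them.

(a) Since $E\eta\ge1$, we may append coordinates so that $1+E\|s(w)\|^2=E/\lambda_w$, where $\lambda_w$ is the original value of $\lambda$ at $w$. The likelihood ratio of message $w$ against pure noise is then
$$\mathsf L_w=\frac{\lambda_w}E\exp\big((1-\lambda_w/E)T_w\big),\qquad T_w=\frac{|s(w)^*Z|^2}{\|s(w)\|^2}.$$
Under pure noise, $Mp_e=\mathbb E[\sum_w\mathsf L_w-\max_w\mathsf L_w]$. The expression in brackets is nondecreasing in each $\mathsf L_w$. Put $\zeta_w=\min(\lambda_we^{T_w},M^2)$. Then
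$$E\,\mathsf L_w\ge\zeta_w(2M^2)^{-L^2/E}\ge(1-3L^{-2})\zeta_w,$$
and hence
$$E\,p_e\ge\frac{1-3L^{-2}}M\,\mathbb E\Big[\sum_w\zeta_w-\max_w\zeta_w\Big]. \tag{4}$$
Direct integration gives $\mathbb E\zeta_w=\lambda_w(1+2L-\ln\lambda_w)$.

The Gaussian correlation inequality [12] states that a centered Gaussian measure gives an intersection of symmetric convex sets at least the product of their measures. For $L^2<t<M^2$ the events $\{\zeta_w\le t\}$ are such sets. Therefore
$$\mathbb P[\max_w\zeta_w\le t]\ge\prod_w(1-\lambda_w/t)\ge\exp\big(-M\bar\lambda/(t-L^2)\big).$$
The expansion of the exponential integral gives
$$\int_0^y(1-e^{-1/z})\,dz=y(1-e^{-1/y})+\int_{1/y}^\infty\frac{e^{-z}}z\,dz\le\ln y+1-\gamma_{\rm e}+\frac1y.$$
Taking $y=M/\bar\lambda$, we obtain
$$\mathbb E\max_w\zeta_w\le L^2+M\bar\lambda\,(L-\ln\bar\lambda+1-\gamma_{\rm e}+\bar\lambda/M).$$
Substitution in (4) proves (a).

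(b) Extend each $B_j$ by zeros, and append coordinates so that the quantity $g$ of Lemma III.1 satisfies $1+g=E/\tilde\lambda$ for every message. Let $P_w$ be the output law of message $w$. Put $Q_j=\mathcal{CN}(0,(I-B_j)^{-1})$, and let $\mathcal A$ be the event $dP_W/dQ_J\le M/E$.

If $\mathcal D_w$ are the decoding regions, the probability that $\mathcal A$ occurs and decoding is correct is at most $E^{-1}\sum_wQ_{J(w)}(\mathcal D_w)\le N/E$. So $p_e\ge\mathbb P[\mathcal A]-N/E$.

Put $y=(L-\ln\tilde\lambda-\Xi_+)_+\le L+1$. By Lemma III.1,
$$\mathbb P[\mathcal A\mid W,\Xi]\ge1-e^{-\tilde\lambda y/E}\ge\frac{\tilde\lambda}E(y-1),$$
where we used $\tilde\lambda y^2\le2E$. Now average and use $\mathbb E[\Xi_+\mid W]\le2+1/\alpha$. ∎

### C. Labels

The next lemma is a version of the conditioning argument of [13], [14].

**Lemma III.3.** For every $\delta>0$ there is an $N$, independent of the dimension, with the following property. Every random vector $x$ in the unit ball has a function $J=J(x)\in[N]$ such that $\delta_J=\|\operatorname{Cov}(x\mid J)\|$ satisfies $\mathbb E\,\delta_J\le\delta$.

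*Proof.* Start with one class. In each class $j$, with mean $p_j$, choose a unit vector $v$ such that $y=\operatorname{Re}v^*(x-p_j)$ has variance at least $\delta_j/2$. Split the class by the sign of $y$.

Since $|y|\le2$, the mean of $|y|$ in the class is at least $\delta_j/4$. One round of splitting therefore increases $\mathbb E\|\mathbb E[x\mid J]\|^2$ by at least $\mathbb E\,\delta_J^2/16$. The former quantity never exceeds one, so $\mathbb E\,\delta_J\le\delta$ holds after at most $16/\delta^2$ rounds. ∎

## IV. Main results

We first recall what we need from [5]. Write (1) as $Y=AU+Z$, where the columns of $A$ are all the codewords. The vector $U$ has one section of length $M$ per user, whose only nonzero entry is $H_u$, at position $W_u$.

Let $X$ be $\mathcal{CN}(0,1)$ with probability $1/M$ and zero otherwise. Let $V_\tau$ be $X$ plus independent $\mathcal{CN}(0,\tau)$ noise, and let $\operatorname{mmse}(\tau)$ be the minimum mean squared error of $X$ given $V_\tau$. Denote by $\tau^*$ the largest global minimizer over $\tau>1/E$ of
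$$\mathcal F(\tau)=\mu M\,I(X;V_\tau)+\ln\tau+\frac1{\tau E}-1.$$
The I-MMSE identity [15] gives
$$\tau^2\mathcal F'(\tau)=\tau-1/E-\mu M\operatorname{mmse}(\tau). \tag{5}$$

**Lemma IV.1** ([5, Lemma IV.1 and proof of Theorem IV.2]). Fix $\mu,E,M$ and $\delta>0$. There are a spatially coupled Gaussian ensemble for $A$, with expected column energy $E$, and a number of scalar AMP iterations whose output $\hat U$ has the following property. In each of the finitely many column blocks $c$, the empirical law of $(U_i,\hat U_i)$ converges almost surely, as $n\to\infty$, to the law of $(X,V_{\tau_c})$, where $\tau_c\le\tau^*+\delta$.

In this construction the columns are independent, and are identically distributed within each block. The algorithm treats all columns of a block alike.

### A. Achievability

We keep this scheme and change only its last step. The per-section decision is the fading analogue of the one in [4]; see also [6]. Put
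$$\chi(\tau)=\tau\Big(1+\ell+\frac{\ell^2}2\Big)\ \text{ with }\ \ell=\ln\frac M\tau,\qquad\psi(\tau)=\tau\big(1-\mu-\mu\chi(\tau)\big).$$

**Theorem IV.2.** Let $k\ge2$ and $\tau_0=\epsilon/h_M$. Suppose that some $\tau_1\in(\tau_0,1]$ satisfies $0<\psi(\tau_0)<\psi(\tau_1)$ and
$$\ln\frac\tau{\tau_0}+\frac{\mu L}{1+L\tau}>1+\mu\ln\big(2M(1+1/\tau_0)\big)\quad\text{for all }\tau\ge\tau_1. \tag{6}$$
Then
$$k\,\mathcal E^*\le\frac1{\psi(\tau_0)}=\frac{h_M}{(1-\mu-\mu\chi(\tau_0))\,\epsilon}.$$

*Proof.* Take $E=1/\psi(\tau_0)$. We first show that $\tau^*\le\tau_0$.

For $\tau\le1$, estimate $X$ by $V_\tau/(1+\tau)$ if $|V_\tau|^2>\tau\ell$, and by zero otherwise. The mean squared error is at most $\tau(1+\ell)e^{-\ell}$ given $X=0$, and at most $\tau+(\tau\ell)^2/2$ given $X\ne0$. Thus $M\operatorname{mmse}(\tau)\le\tau(1+\chi(\tau))$.

Since $(\tau\chi)''=\ell^2-\ell\ge0$, the function $\psi$ is concave on $(0,1]$. It therefore exceeds $1/E$ on $(\tau_0,\tau_1]$. By (5), $\mathcal F$ is strictly increasing on $[\tau_0,\tau_1]$.

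For larger $\tau$ we use
$$\frac L{1+L\tau}-\ln2\le M\,I(X;V_\tau)\le L+1+\ln(1+1/\tau). \tag{7}$$
To prove (7), let $S_0=1[X\ne0]$, so that $MI(X;V_\tau)=MI(S_0;V_\tau)+\ln(1+1/\tau)$. The upper bound follows because the entropy of $S_0$ is at most $(L+1)/M$.

For the lower bound, let $P_0,P_1$ be the laws of $V_\tau$ given $S_0$. Under $P_1$ we have $\ln(dP_1/dP_0)=T/\tau-\ln(1+1/\tau)$. Also $MI(S_0;V_\tau)\ge D(P_1\|P_{V_\tau})$ and $P_{V_\tau}\le P_0+P_1/M$. Hence
$$MI(X;V_\tau)\ge\mathbb E\min(T/\tau,L)-\ln2=\frac{1-e^{-L\tau}}\tau-\ln2,$$
which implies the lower bound.

Now (6), (7) and $1/(\tau_0E)\le1-\mu$ give $\mathcal F(\tau)>\mathcal F(\tau_0)$ for $\tau\ge\tau_1$. So $\tau^*\le\tau_0$.

Use the scheme of Lemma IV.1, and decode each user by the largest $|\hat U_i|$ in its section. Given $U$, permute the columns of one block at the zero positions of $U$. This preserves $Y$ and the law of $A$, and it permutes $\hat U$ in the same way. So the $M-1$ wrong entries of a section are a uniform sample, without replacement, from the values at the zero positions of its block. This remains true given the values at the nonzero positions.

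By Lemma IV.1, the empirical laws of $\hat U_i$ at the zero and nonzero positions tend to $\mathcal{CN}(0,\tau_c)$ and $\mathcal{CN}(0,1+\tau_c)$. The two parts separate because the law of $H_u$ has no atom at zero. With independent $T,T_j$, the PUPE in block $c$ therefore tends to
$$\mathbb P\Big[(1+\tau_c)T<\tau_c\max_{j<M}T_j\Big]\le\frac{\tau_c}{1+\tau_c}\,h_M.$$
This is less than $\epsilon$ for small $\delta$. With probability tending to one, all codewords have energy at most $(1+\delta)E$. Select a good codebook and let $\delta\to0$. ∎

### B. An explicit converse

**Theorem IV.3.** Let $k\ge5$ and $K\ge\mu n$. Every code with $P_e\le\epsilon$ satisfies
$$E+1\ge(1+\mu)\Big((L-1)\frac{1-\epsilon}\epsilon-3\Big).$$

*Proof.* Use (2) with $\eta=1/E$, and put $t=E/(1+E)$. Apply Lemma III.1 with $(I-B)^{-1}=I+tR_u^{1/2}\Sigma_uR_u^{1/2}$. Then $\Xi\le\operatorname{tr}\Sigma_u\le1$ and
$$g=E\,x_u^*(R_u^{-1}+t\Sigma_u)^{-1}x_u.$$
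Suppose that message $w$ is decoded correctly in (3) with probability $\pi$. Since $e^{-T}$ is uniform on $(0,1)$, its decoding region satisfies
$$Q(\mathcal D_w)\ge e^{-1}(1+g)\int_0^\pi z^g\,dz=e^{-1}\pi^{1+g}.$$
Sum over $w$, and average over $W_{-u}$ and a uniform user $u$. With $q=\pi^{1+g}$ and $\ell_0=L-1$, this gives $\mathbb Eq\le e^{-\ell_0}$.

The function $\sqrt{\ln(1/q)}$ is convex for $q\le e^{-1/2}$. Its tangent at $e^{-\ell_0}$ is
$$y=\sqrt{\ell_0}+\frac{1-qe^{\ell_0}}{2\sqrt{\ell_0}},$$
which is negative for $q\ge e^{-1/2}$ because $k\ge5$. Hence $y_+^2\le\min(\ln(1/q),\ell_0+2)$ and $\mathbb Ey_+\ge\sqrt{\ell_0}$. The inequality $1-e^{-z}\ge z/(1+z)$ and Cauchy–Schwarz now give
$$\epsilon\ge\mathbb E[1-\pi]\ge\mathbb E\frac{y_+^2}{g+\ell_0+3}\ge\frac{\ell_0}{\mathbb Eg+\ell_0+3}. \tag{8}$$

It remains to bound $\mathbb Eg$. By the minimum-norm formula, any decomposition $x_u=z+\sum_{i\ne u}c_ix_i+t\Sigma_ur$ gives
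$$g/E\le\|z\|^2+\|c\|^2/E+t\,r^*\Sigma_ur.$$
Put $\Sigma=\sum_i\Sigma_i$, and choose $r=(I+t\Sigma)^{-1}x_u$ and $c_i=t\,x_i^*r$. Given $x_u$, the vector $z$ has mean $r$ and total variance at most $t^2\sum_{i\ne u}r^*\Sigma_ir$. Since $t^2(1+1/E)=t$,
$$\mathbb E[g/E\mid x_u]\le\|r\|^2+t\,r^*\Sigma r=x_u^*(I+t\Sigma)^{-1}x_u.$$
Average over users. Concavity and $\operatorname{tr}\Sigma\le K$ give
$$\mathbb Eg\le\frac EK\operatorname{tr}\big(\Sigma(I+t\Sigma)^{-1}\big)\le\frac E{1+tK/n}\le\frac{E+1}{1+\mu}.$$
Substitute this in (8). ∎

### C. The sharp converse

**Theorem IV.4.** For every $\mu\in(0,1)$ there are $C$ and $k_0$ such that every code with $k\ge k_0$, $K\ge\mu n$ and $E\ge L^5$ satisfies
$$E\,P_e\ge\frac{L+\gamma_{\rm e}}{1-\mu}-\frac CL. \tag{9}$$
For such $k$ and $K$, the condition $E\ge L^5$ holds automatically if $P_e\le L^{-4}$.

We attach a score $G_u$ to each user. A trace identity shows that the average score is at least $1/(1-\mu)$. We then prove, for every user,
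$$E\,P_{e,u}\ge L'\,\mathbb EG_u-C/L. \tag{10}$$

*Proof.* Throughout, $C$ denotes constants depending only on $\mu$, and $L$ is large in terms of $\mu$. We use (2) with $\eta=L^{-2}$.

**Step 1: a test function and the labels.** Put
$$r_0=1-\mu,\quad\lambda_0=1/r_0,\quad\kappa=2\lambda_0,\quad c_0=(\lambda_0^2+\lambda_0)/2,$$
and for $r\in(0,1]$ define
$$\varphi(r)=\min\big(\sqrt{\lambda_0/r},\,\kappa\big)-\tfrac12(r-r_0)^2.$$
Then $0\le\varphi\le\kappa$, and
$$r\varphi(r)^2+\tfrac14(r-r_0)^2\le\lambda_0, \tag{11}$$
$$(1-r)\varphi(r)\ge\mu\lambda_0-c_0(r-r_0). \tag{12}$$

For (11), call the minimum $\varphi_1$ and use $r\varphi^2\le(r\varphi_1^2)(\varphi/\varphi_1)\le\lambda_0(1-(r-r_0)^2/(2\kappa))$.

The right side of (12) is the tangent at $r_0$ to $(1-r)\sqrt{\lambda_0/r}$, a function with second derivative at least one. This proves (12) where $\varphi_1<\kappa$. The tangent equals $(3\lambda_0-1)/2$ at $r=0$ and is nonpositive at $r=1$. It therefore lies below $(1-r)(\kappa-\frac12)$, which covers the case $\varphi_1=\kappa$.

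Since $\varphi$ is Lipschitz and $\varphi(r_0)=\lambda_0$, there is $\xi\in(0,1]$ with
$$2\xi(\varphi(r)-\lambda_0)^2\le\tfrac14(r-r_0)^2. \tag{13}$$
Put $\Lambda=16\kappa^2/\xi$, and choose $\delta_0>0$ such that
$$2\Lambda\delta_0\le\xi,\qquad2\Lambda\lambda_0^2\sqrt{\delta_0}\le1/16. \tag{14}$$

Call user $u$ *diffuse* if $\|\Sigma_u\|\le\delta_0$, and *concentrated* otherwise. Give each diffuse user a constant label. Give each concentrated user the label of Lemma III.3, with a constant $\delta=\delta(\mu)$ to be chosen in Step 4.

**Step 2: the score.** In this step we condition on all labels, so the $x_u$ remain independent. Let
$$R=\Big(I+\eta^{-1}\sum_ux_ux_u^*\Big)^{-1},\quad\bar R=\mathbb ER,\quad F=\varphi(\bar R),\quad\Delta(x)=\tfrac14\|(\bar R-r_0I)x\|^2.$$
Write $\mathbb E_u$ for expectation over $W_u$, given its label and $W_{-u}$. For user $u$ define
$$s=R_u^{1/2}x_u,\quad f=R_u^{1/2}Fx_u,\quad\lambda=\frac1{\eta+\|s\|^2},\quad\Gamma=\mathbb E_u[\lambda ss^*],$$
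with the index $u$ suppressed. Note that $\|f\|\le\kappa$, $\lambda\ge1/2$ and $\operatorname{tr}\Gamma\le1$. The score is
$$G_u=\mathbb E_u\big[2\lambda\operatorname{Re}f^*s+2c_0\eta\lambda-f^*(I-\Gamma)f-\Delta(x_u)\big].$$

The rank-one update formula gives
$$I-R=\sum_u\lambda R_ux_ux_u^*,\qquad R=R_u^{1/2}(I-\lambda ss^*)R_u^{1/2}. \tag{15}$$
The first identity yields $\operatorname{tr}\bar R=n-K+\eta\sum_u\mathbb E\lambda$. Together with (12), $K\ge\mu n$ and $c_0\ge\lambda_0$, it also yields
$$\sum_u\mathbb E[\lambda f^*s]=\operatorname{tr}F(I-\bar R)\ge K\lambda_0-c_0\eta\sum_u\mathbb E\lambda.$$
By the second identity, the matrix $R_u^{1/2}(I-\Gamma)R_u^{1/2}$ has mean $\bar R$. This matrix is independent of $x_u$, so (11) gives
$$\mathbb E[f^*(I-\Gamma)f+\Delta(x_u)]=\mathbb E[x_u^*F\bar RFx_u+\Delta(x_u)]\le\lambda_0.$$
Combining the last two displays and averaging over the labels,
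$$\frac1K\sum_u\mathbb EG_u\ge\lambda_0. \tag{16}$$

**Step 3: diffuse users.** Fix $W_{-u}$, and put
$$S=\mathbb E_u[ss^*],\qquad\bar\lambda=\mathbb E_u\lambda,\qquad D=\mathbb E_u\frac{(\lambda-\lambda_0)^2}\lambda,\qquad d=f-\lambda_0s.$$
Then $\|S\|_F^2\le\|S\|\le\delta_0$ and $\bar\lambda\le2\lambda_0+D$. By (13), $\Delta(x_u)\ge2\xi\|d\|^2$.

For $\lambda\ge2\lambda_0$ we have $(\lambda-\lambda_0)^2/\lambda\ge\lambda/4$. Thus the event $\lambda>\Lambda$ has probability at most $4D/\Lambda$. Splitting $\Gamma$ according to this event and using (14),
$$f^*\Gamma f\le\Lambda f^*Sf+\frac{4\kappa^2D}\Lambda\le2\Lambda\lambda_0^2\,s^*Ss+\xi\|d\|^2+\frac\xi4D.$$
Completing the square and using $\|s\|^2=1/\lambda-\eta$,
$$\begin{aligned}2\lambda\operatorname{Re}f^*s-\|f\|^2-\xi\|d\|^2&=\lambda^2\|s\|^2-\|f-\lambda s\|^2-\xi\|f-\lambda_0s\|^2\\&\le\Big(\lambda^2-\frac\xi2(\lambda-\lambda_0)^2\Big)\|s\|^2\\&\le\lambda-\frac\xi2\,\frac{(\lambda-\lambda_0)^2}\lambda+\eta\lambda_0^2.\end{aligned}$$
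For large $L$ we have $2c_0\eta\le\xi/8$, and these estimates give
$$G_u\le\bar\lambda-\frac\xi8D+2\Lambda\lambda_0^2\|S\|_F^2+C\eta. \tag{17}$$

We now apply both parts of Lemma III.2. First,
$$\mathbb E_u[\lambda\ln(\lambda/\bar\lambda)]\le\mathbb E_u[\lambda\ln(\lambda/\lambda_0)-\lambda+\lambda_0]\le8D\ln L.$$
Indeed, the middle integrand is at most $(\lambda-\lambda_0)^2/\lambda_0$ when $\lambda\le2\lambda_0$, and at most $2\lambda\ln L$ otherwise. Part (a) therefore gives
$$E\,p_e\ge L'\bar\lambda-CD\ln L-C/L.$$

If $S\ne0$, apply part (b) with $N=1$ and $B=S/(2\|S\|_F)$. Then $\lambda+s^*Bs/4\le\tilde\lambda\le2\lambda$, so $\mathbb E_u\tilde\lambda\ge\bar\lambda+\|S\|_F/8$. Splitting again at $\lambda=2\lambda_0$ shows that $\mathbb E_u[\tilde\lambda(\ln\tilde\lambda+6)]\le C+CD\ln L$. Hence
$$E\,p_e\ge L'\big(\bar\lambda+\|S\|_F/8\big)-CD\ln L-C.$$

Compare these two bounds with $L'$ times (17). For large $L$, the term $L'\xi D/8$ absorbs $CD\ln L$. Also $2\Lambda\lambda_0^2\|S\|_F^2\le\|S\|_F/16$ by (14). We obtain
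$$E\,p_e-L'G_u\ge\max\Big\{-CL\|S\|_F^2-\frac CL,\ \ \frac{L\|S\|_F}{16}-C\Big\}.$$
The second entry is nonnegative unless $\|S\|_F=O(1/L)$. In that case the first entry is $-O(1/L)$. Averaging over $W_{-u}$ proves (10) for diffuse users.

**Step 4: concentrated users.** Fix $W_{-u}$ and the label $J$ of user $u$. Let $p=\mathbb E_ux_u$. Let $v$ be a unit vector parallel to $R_u^{1/2}p$, chosen arbitrarily if that vector is zero. Decompose orthogonally
$$s=\sigma v+s_\perp,\qquad f=tv+f_\perp.$$
For a constant $\alpha\in(0,1/2]$ to be chosen, put
$$b=\eta+\|s_\perp\|^2,\qquad\tilde\lambda=\frac1{b+\alpha|\sigma|^2}\ \ge\ \lambda=\frac1{b+|\sigma|^2}.$$
Let $m=\mathbb E\tilde\lambda\ge1/2$, where the expectation is over all messages. For each $W_{-u}$, apply Lemma III.2(b) with $B_J=(1-\alpha)vv^*$. After averaging,
$$E\,P_{e,u}\ge(L-2\ln L-3-1/\alpha-2N)\,m.$$
So (10) follows for large $L$ once we show that
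$$\mathbb EG_u\le(1-\theta)m\quad\text{for some }\theta=\theta(\mu)>0. \tag{18}$$

Dropping the negative terms of the score gives $\mathbb EG_u\le2\kappa\sqrt m+2c_0$. This is at most $m/2$ if $m\ge m_0:=(4\kappa+4c_0)^2$. We may therefore assume $m\le m_0$.

Put $\omega=(\delta_J\,\mathbb E_u\lambda)^{1/2}$ and $\rho=\mathbb E_u[\lambda|\sigma|^2]=1-\mathbb E_u[\lambda b]$. Let $(s',\lambda')$ be a conditionally independent copy of $(s,\lambda)$, and let $\mathbb E'$ average over it. For fixed $f$, the variable $f_\perp^*s'$ has mean zero and variance at most $\kappa^2\delta_J$. Also $\sqrt{\lambda'}\,|f_\perp^*s'|\le\kappa$. Thus
$$\mathbb E'[\lambda'|f_\perp^*s'|^2]\le\kappa\,\mathbb E'[\sqrt{\lambda'}\,|f_\perp^*s'|]\le\kappa^2\omega.$$
The triangle inequality gives $(f^*\Gamma f)^{1/2}\le|t|\sqrt\rho+\kappa\sqrt\omega$. Both $(f^*\Gamma f)^{1/2}$ and $|t|\sqrt\rho$ are at most $\kappa$, so
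$$f^*\Gamma f\le\rho|t|^2+2\kappa^2\sqrt\omega.$$

Next put $t_0=|\mathbb E_ut|\le\kappa$. The variance of $t$ is at most $\kappa^2\delta_J$, so
$$\mathbb E_u[\lambda|t||\sigma|]\le t_0\,\mathbb E_u[\lambda|\sigma|]+\kappa\omega.$$
We also have $\mathbb E_u|t|^2\ge t_0^2$, $\mathbb E_u\Delta(x_u)\ge\Delta(p)$ and $2\lambda\operatorname{Re}f_\perp^*s_\perp-\|f_\perp\|^2\le\lambda^2b$. Together these give
$$G_u\le\mathbb E_u\big[\lambda(2t_0|\sigma|-t_0^2b)+\lambda^2b+2c_0\eta\lambda\big]-\Delta(p)+2\kappa\omega+2\kappa^2\sqrt\omega.$$
Since $b=1/\tilde\lambda-\alpha|\sigma|^2$, maximizing a quadratic in $t_0$ gives the first line below:
$$\begin{aligned}\lambda(2t_0|\sigma|-t_0^2b)+\lambda^2b&\le\lambda\tilde\lambda|\sigma|^2+\lambda^2b+\alpha\kappa^2\\&=\tilde\lambda-(1-\alpha)\lambda^2|\sigma|^2\,b\tilde\lambda+\alpha\kappa^2\\&\le\tilde\lambda-|\sigma|^2/8+\alpha(\tilde\lambda+\kappa^2).\end{aligned}$$
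The last line uses $(1-\alpha)\lambda^2\ge1/8$, $|\sigma|\le1$ and $b\tilde\lambda=1-\alpha|\sigma|^2\tilde\lambda$.

The terms $|\sigma|^2/8$ and $\Delta(p)$ supply the margin in (18). We have $\mathbb E_u|\sigma|^2\ge p^*R_up$. Given the labels, the mean of the latter is at least $p^*\bar Rp$, because $R_u\succeq R$. Since $r/8+(r-r_0)^2/4\ge r_0^2/16$ for $r\ge0$,
$$p^*\bar Rp/8+\Delta(p)\ge r_0^2\|p\|^2/16.$$
Moreover, $\Sigma_u=\mathbb E[pp^*]+\mathbb E\operatorname{Cov}(x_u\mid J)$ implies $\mathbb E\|p\|^2\ge\delta_0-\delta$. Finally $\mathbb E\omega\le\sqrt{\delta m}$ by Cauchy–Schwarz. Hence
$$\mathbb EG_u\le m-\frac{r_0^2}{16}(\delta_0-\delta)+\alpha(m_0+\kappa^2)+2c_0\eta m_0+2\kappa(\delta m_0)^{1/2}+2\kappa^2(\delta m_0)^{1/4}.$$
Choose $\alpha$ and $\delta$ small in terms of $\mu$, and then $L$ large. The right side is then at most $m-r_0^2\delta_0/32$. As $m\le m_0$, this proves (18).

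**Step 5: conclusion.** Averaging (10) over users and applying (16) gives (9). A code with $E<L^5$ also meets the energy constraint $L^5$. For large $L$, (9) then forces $P_e>L^{-4}$, which proves the last assertion. ∎

### D. The fundamental limit

**Theorem IV.5.** Fix $\mu\in(0,1)$ and $\beta>\mu/(1-\mu)$. As $k\to\infty$, uniformly over $0<\epsilon\le2^{-\beta k}$,
$$k\,\mathcal E^*=\frac{k\ln2+\gamma_{\rm e}+O(1/k)}{(1-\mu)\,\epsilon}.$$

*Proof.* The lower bound is Theorem IV.4. For the upper bound, apply Theorem IV.2 with $\tau_1=L^{-3}$.

We have $\tau_0\le M^{-\beta}$, and $\chi$ is increasing because $\chi'=\ell^2/2$. Thus $\chi(\tau_0)=O(L^2M^{-\beta})$ and $\chi(\tau_1)=O(1/L)$. So $0<\psi(\tau_0)<\psi(\tau_1)$ for large $k$.

The left side of (6) exceeds the right side by at least
$$\big((1-\mu)\beta-\mu\big)L-3\ln L-O(1),$$
which is positive for large $k$. It remains to recall that $h_M=L'+O(1/M)$. ∎

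**Remark (the bound of [5]).** The error guaranteed by [5, Theorem IV.2] is
$$\pi^*=1-\frac1{1+\tau^*}\big((M-1)(1+1/\tau^*)\big)^{-\tau^*}.$$
Revealing whether $X=0$ shows that $M\operatorname{mmse}(\tau)\ge\tau/(1+\tau)$. Since $\mathcal F'(\tau^*)=0$, equation (5) gives
$$E\ge\frac1{\tau^*(1-\mu+\mu\tau^*)}. \tag{19}$$
In the regime of Theorem IV.5, $\pi^*\le\epsilon$ forces $\tau^*\le(1+o(1))\,\epsilon/\ln(M/\epsilon)$. That bound therefore needs
$$E\ge(1-o(1))\frac{\ln(M/\epsilon)}{(1-\mu)\epsilon},$$
which exceeds the limit by a factor of at least $1+\beta-o(1)$. Our results attribute this excess to the final thresholding. Once that step is changed, no other codebook or decoder can save more than a fraction $O(k^{-2})$ of the energy in this regime.

## V. Numerical evaluation

We take the parameters of [5], namely $k=100$ and $\epsilon=10^{-3}$, and let $0<\mu\le0.1$. Then $L=69.314\ldots$ and $h_M=69.891\ldots$. We claim that
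$$682\,(1+\mu)\le\mathcal E^*\le\frac{699}{1-1.048\,\mu}. \tag{20}$$
The lower bound follows from Theorem IV.3.

For the upper bound, use Theorem IV.2 with $\tau_0=1.430\ldots\times10^{-5}$ and $\tau_1=10^{-3}$. Here $\chi(\tau_0)<0.048$ and $\chi(\tau_1)<3$, so $0<\psi(\tau_0)<\psi(\tau_1)$. Condition (6) is hardest at $\mu=0.1$. With $y=L\tau$, it then follows from
$$\ln y+\frac{6.93}{1+y}>2.21\qquad(y\ge0.069).$$
The minimum of the left side on this range is attained near $y=4.72$ and exceeds $2.7$. This proves (20).

For comparison, $\pi^*\le10^{-3}$ forces $\tau^*<1.226\times10^{-5}$. By (19), the bound of [5] is therefore at least $815/(1-\mu)$. The table gives the three values of $E_b/N_0$ in dB.

| $\mu$ | Converse (20) | Achievability (20) | Bound of [5] is at least |
|---|---|---|---|
| 0.02 | 28.42 | 28.54 | 29.19 |
| 0.06 | 28.59 | 28.73 | 29.38 |
| 0.10 | 28.75 | 28.93 | 29.56 |

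For all $\mu\le0.1$, the two sides of (20) differ by less than $0.18$ dB, and the upper bound is at least $0.64$ dB below that of [5]. One user with orthogonal codewords needs energy-per-bit at most $h_M/(k\epsilon)<699$. Hence for $\mu\ge0.025$ the lower bound in (20) exceeds every converse obtained by removing the other users.
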